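# The price of combining estimators when integrating external control data in randomized trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** External control data can be used without exchangeability assumptions by forming several randomization-aware estimators of a trial's treatment effect and combining them. For each fixed distribution, the combined estimator is asymptotically as efficient as the best combination of its components. We ask whether any method can keep this promise uniformly, assuming only a bound on the variance of the best combination. We show that none can, and we determine the price. To guarantee a given precision at high confidence, an analyst who does not know the better of two estimators needs a sample larger by the asymptotically exact factor $1/\{4\sqrt{\bar e}(1-\sqrt{\bar e})\}$, where $\bar e$ is the allocation probability of the larger arm. This factor is $(1+\sqrt2)/2$ under 1:1 allocation and 2.15 under 3:1 allocation. For linear combinations of $K+1$ estimators at confidence $1-\delta$, the required sample size is proportional, up to constants, to $K+\log(1/\delta)$. We find the exact constant both when $\log(1/\delta)$ dominates and when $K$ grows with $\delta$ fixed. Under 1:1 allocation, we also determine how many estimators can be combined at no first-order cost when the best combination has higher moments. Our guarantees need no conditions on the external data or on the leverage, collinearity, or tails of the predictions.

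## 1 Introduction

Trials are often too small to estimate treatment effects precisely, and investigators have long sought to supplement them with external controls (Pocock, 1976). Pooling is biased when the populations differ. A safer strategy uses the external data only to predict outcomes, and relies on randomization to remove any bias in the predictions (Schuler et al., 2022; Gagnon-Bartsch et al., 2023).

Poor predictions can still increase variance. Karlsson et al. (2024) therefore combine a trial-only estimator with an externally informed one, using estimated variance-minimizing weights in the manner of Graybill and Deal (1959). They prove that the combination is asymptotically at least as efficient as each component. Similar guarantees underlie several later methods (De Bartolomeis et al., 2025; Ma et al., 2026; Shan et al., 2026). These guarantees fix the distribution and let the sample size grow. They do not say whether a trial that is large enough for the best component is large enough for the combination.

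For a single mean, such a uniform statement is true. A variance bound alone permits the Gaussian sample size at high confidence, including its constant (Catoni, 2012; Lee and Valiant, 2022). For adjusted estimators, existing finite-sample and growing-dimension results involve leverage, tail, or other distribution-specific quantities (Portier and Segers, 2019; Lei and Ding, 2021; Song, 2025). The known obstacles to uniform efficiency come from the difficulty of learning a complex outcome regression (Robins and Ritov, 1997; Mou et al., 2022). To our knowledge, the cost of choosing between just two given estimators has not been determined.

Here, we show that this cost does not vanish as the trial grows, and we compute it. We then determine the cost of combining any number of estimators. The matching upper bounds come from a new test between randomization-aware estimators and from a projection estimator that we analyze without leverage conditions.

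## 2 Study design, estimators, and performance criterion

**Study design and data structure:** The trial consists of $n$ independent copies of $(X,A,Y)$, with baseline covariates $X$, binary treatment $A$, and integrable outcome $Y$. The external data are independent of the trial and otherwise arbitrary; we condition on them, except in Proposition 1. Let $g_a(X)=\mathbb E[Y\mid X,A=a]$. The target is $\tau=\mathbb E[g_1(X)-g_0(X)]$, which under consistency and randomization is the average treatment effect in the trial population.

*Condition 1:* The propensity score $e(X)=\Pr[A=1\mid X]$ is known, and $\underline e\le e(X)\le\bar e$, where $0<\underline e\le1/2$ and $\bar e=1-\underline e$.

When $e(X)=e$ is constant, we take $\bar e=\max(e,1-e)$.

**Randomization-aware estimators:** For a function $h$, define
$$W=\frac{A-e(X)}{e(X)\{1-e(X)\}},\qquad \psi_h=W\{Y-h(X)\}.$$
Then $\mathbb E[W\mid X]=0$ and $1\le|W|\le1/\underline e$. Whenever $\psi_h$ is integrable, its sample mean is unbiased for $\tau$. The augmented weighting estimator with working regressions $f_1$ and $f_0$ is this sample mean for $h=(1-e)f_1+ef_0$.

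**Combinations:** We are given functions $h_0,\dots,h_K$, with $K\ge1$, obtained for example from different external sources. Linear combinations of the corresponding estimators, with weights summing to one, are indexed by the affine span $\mathcal H$ of these functions. A linear working model to be fitted in the trial is covered by adding its basis directions to $\mathcal H$.

*Condition 2:* Some $h^*\in\mathcal H$ satisfies $\mathrm{Var}[\psi_{h^*}]\le\sigma^2$.

We write $\mathcal P$ for the set of distributions satisfying conditions 1 and 2, and $R=\psi_{h^*}-\tau$. Our upper bounds hold for any functions $h_k$. For the lower bounds, and in Theorem 1, we leave the predictions unrestricted: $(h_0(X),\dots,h_K(X))$ may have any distribution on $\mathbb R^{K+1}$.

**Performance criterion:** Let $n^*$ be the smallest sample size at which some estimator $T$ satisfies
$$\sup_{P\in\mathcal P}\Pr[\,|T-\tau|\ge\Delta\,]\le\delta .$$
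The estimator may use $\sigma$, $\Delta$, and $\delta$, but it does not know $h^*$. We study the standardized sample size $N^*=n^*\Delta^2/\sigma^2$.

## 3 Combining estimators with known or estimated weights

### 3.1 Known weights

If $h^*$ is known, the estimator of Catoni (2012) can be applied to the values of $\psi_{h^*}$. For $n>2\log(2/\delta)$, its squared error is at most $2\sigma^2\log(2/\delta)/\{n-2\log(2/\delta)\}$ with probability at least $1-\delta$. Normal distributions show that the leading constant cannot be improved. Thus, as $\Delta/\sigma\to0$ and $\delta\to0$, the standardized sample size with known weights is
$$\{1+o(1)\}\,2\log(1/\delta).\tag{1}$$
This agrees with the usual normal-theory calculation and is our benchmark.

### 3.2 Sandwich-estimated weights

The following example shows how a pointwise guarantee can mislead (see Supplementary Material A.1 for the proof).

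**Proposition 1.** *Suppose there are no covariates, $e=1/2$, and trial outcomes are $N(\tau A,1)$. Suppose there are $n_0$ external outcomes distributed as $N(\beta/\sqrt n,1)$, with $n_0/n\to\nu\in(0,\infty)$. Let $\widehat\tau_{\rm sw}$ be the combined estimator of Karlsson et al. (2024), with intercept-only working models and weights from the joint sandwich covariance. Put $\varrho=(2+1/\nu)^{-1/2}$. Then*
$$\frac{\sqrt n}{2}(\widehat\tau_{\rm sw}-\tau)\xrightarrow{d}Z-\varrho\,\frac{U^2V}{U^2+V^2}.$$
*Here $U\sim N(0,1)$ is independent of $(Z,V)$, which is bivariate normal with means $(0,\varrho\beta)$, unit variances, and correlation $\varrho$. The limit has nonzero mean whenever $\beta\ne0$.*

Near exchangeability, therefore, this estimator inherits first-order bias from the external controls. The defect is avoidable: it arises because the weights respond to sampling variation in the fitted working models. The next section identifies a cost that no method can avoid.

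## 4 The price of combining estimators

Define
$$\gamma=2\sqrt{\bar e}\,(1-\sqrt{\bar e}),\qquad c(\bar e)=\frac1{2\gamma}=\frac{1}{4\sqrt{\bar e}\,(1-\sqrt{\bar e})}.$$
Because $\bar e\ge1/2$, we have $\gamma<1/2$ and $c(\bar e)>1$. Our main result is the following (see Supplementary Material A.6 for the proof).

**Theorem 1.** *Fix a constant propensity score $e\in(0,1)$.*

*(a) There is a constant $C$, depending only on $e$, such that for all $K\ge1$, $\delta\le1/5$, and $\Delta\le\sigma/C$,*
$$C^{-1}\{K+\log(1/\delta)\}\le N^*\le C\{K+\log(1/\delta)\}.$$

*(b) If $\Delta/\sigma\to0$, $\delta\to0$, and $1\le K=o\{\log(1/\delta)\}$, then*
$$N^*=\{1+o(1)\}\;c(\bar e)\cdot2\log(1/\delta).$$

*(c) If $\Delta/\sigma\to0$ and $K\to\infty$ with $\delta<1/2$ fixed, then $N^*=\{1+o(1)\}K$.*

Comparing part (b) with (1), we see that not knowing the weights multiplies the required sample size by $c(\bar e)$. The whole price is already due for two estimators. Further estimators add nothing to first order as long as their number is small relative to $\log(1/\delta)$.

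The lower bounds hold at every sample size (see Supplementary Material A.2 for the proof).

**Theorem 2.** *Let $e$ be constant, $\Delta\le\sigma$, and $y=\Delta^2/(\sigma^2+\Delta^2)$. For every $n$ and every estimator $T$, the quantity $\sup_{P\in\mathcal P}\Pr[|T-\tau|\ge\Delta]$ is at least each of*
$$\text{(a)}\ \ \frac{(1-\gamma y)^n}{C(1+ny)},\qquad\text{(b)}\ \ \frac12(1-\underline e\,y)^n,\qquad\text{(c)}\ \ \frac12\Pr[\mathrm{Bin}(n,y)\le K],$$
*where $C$ depends only on $e$. Bounds (a) and (b) hold even if it is known that one of $\psi_{h_0}$ and $\psi_{h_1}$ has variance $\sigma^2$ and attains the semiparametric efficiency bound.*

The distributions behind (a) and (b) are simple. Two external sources disagree about control outcomes in a small, influential subgroup, and one of them is correct. Only the randomized controls in that subgroup can reveal which one. This explains why the price rises as the control arm shrinks. Bound (b) also shows that normal-theory sample sizes are insufficient at conventional confidence levels (Table 1).

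**Table 1.** Worst-case sample size inflation as $\Delta/\sigma\to0$. The last row is $\log(10)/(1.96^2\underline e)$, rounded down.

| Allocation | 1:1 | 2:1 | 3:1 |
|---|---|---|---|
| Exact factor $c(\bar e)$ as $\delta\to0$ | 1.207 | 1.669 | 2.155 |
| Lower bound at $\delta=0.05$, relative to normal theory | 1.19 | 1.79 | 2.39 |

## 5 Estimators that attain the bounds

In this section the propensity score may depend on covariates. We first construct a test between two estimators, then use it to attain $c(\bar e)$, and last give a simpler estimator for fixed confidence levels. In Sections 5.1 and 5.2 we rescale so that $\sigma=1$.

### 5.1 A test between two randomization-aware estimators

Define
$$p(z)=\begin{cases}1-z^2/4,&z^2\le2,\\ z^{-2},&z^2>2.\end{cases}$$
The constant $\gamma$ enters through the next lemma (see Supplementary Material A.3 for the proof).

**Lemma 1.** *(a) For all real $u$ and $v$, $\{u^2+p(u+v)\}\{v^2+p(u+v)\}\ge1$.*

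*(b) Let $D$ be a function of a binary variable whose two values each have probability at most $\bar e$. If $\mathbb E[D]=2\sqrt\gamma$, then $\mathbb E[p(D)]\le1-\gamma$.*

Consider two claims: that $\psi_h$ has mean $\theta$ and variance at most one, and that $\psi_{h'}$ has mean $\theta'=\theta+2x$ and variance at most one. Put
$$u=\sqrt\gamma\,\frac{1+x(\psi_h-\theta)}{1+x^2},\qquad v=\sqrt\gamma\,\frac{1-x(\psi_{h'}-\theta')}{1+x^2}.$$
The outcome cancels in the sum:
$$u+v=2\sqrt\gamma+\frac{\sqrt\gamma\,x}{1+x^2}\,W\{h'(X)-h(X)\}.\tag{2}$$
By randomization, Lemma 1(b) applies given $X$, however far apart $h$ and $h'$ are. Under the first claim, $\mathbb E[u^2]\le\gamma/(1+x^2)$, so
$$\mathbb E[u^2+p(u+v)]\le1-\frac{\gamma x^2}{1+x^2}.$$

Reject the first claim if $\prod_i\{u_i^2+p(u_i+v_i)\}\ge1$, and treat the second symmetrically. By Lemma 1(a), at least one claim is always rejected. By Markov's inequality, a true claim is rejected with probability at most $\{1-\gamma x^2/(1+x^2)\}^n$. This is exactly the exponential term in Theorem 2(a).

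### 5.2 A tournament estimator

Following the testing approach to estimation of Le Cam and Birgé (see Birgé, 2006), we compare many claims pairwise. The difficulty is to limit the number of claims without any leverage condition. Fix $\varepsilon\in(0,1/16]$ and $\Delta>0$, and define
$$N=n\Delta^2,\qquad\eta=\frac K{\varepsilon N},\qquad\Lambda(r)=\sum_{i=1}^n\log(1+\Delta^2r_i^2)\quad(r\in\mathbb R^n).$$

**Step 1: reduce leverage.** Cohen et al. (2015) show that the rows of any $n\times K$ matrix can be multiplied by weights $\omega_i\in[0,1]$, at most $K/\eta$ of which differ from one, so that all leverages are at most $\eta$. Apply this to the matrix with entries $h_k(X_i)-h_0(X_i)$. Let $\mathcal V\subset\mathbb R^n$ be the column space of the weighted matrix, and let $I=\{i:\omega_i=1\}$. At most $\varepsilon N$ indices lie outside $I$.

**Step 2: form candidates.** Let $\mathcal L$ be the cubic lattice with spacing $\varepsilon\underline e\sqrt{n/K}$ along an orthonormal basis of $\mathcal V$. The weights and basis are chosen as measurable functions of the covariates alone. For $a=(d,\theta)\in\mathcal L\times\varepsilon\Delta\mathbb Z$, set
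$$r_i(a)=\omega_i(\psi_{h_0,i}-\theta)-W_id_i .$$
Call $a$ a *candidate* if $\Lambda\{r(a)\}\le5N$.

**Step 3: compare candidates.** For $a=(d,\theta)$ and $b=(d',\theta')$, put $x=(\theta'-\theta)/2$ and
$$u_i(a,b)=\sqrt\gamma\,\frac{1+xr_i(a)}{1+x^2},\qquad F(a,b)=\prod_{i\in I}\big[u_i(a,b)^2+p\{u_i(a,b)+u_i(b,a)\}\big].$$
Eliminate a candidate $a$ if $F(a,b)\ge1$ for some candidate $b$ with $|x|\ge\Delta$. By Lemma 1(a), the $\theta$-values of any two survivors differ by less than $2\Delta$. Let $\widehat\tau$ be the midpoint of their range, or zero if there are no survivors.

This estimator has the following guarantee (see Supplementary Material A.4 for the proof).

**Theorem 3.** *There is a constant $C$, depending only on $\varepsilon$ and $\underline e$, such that for all $n$, all $K\ge1$, and all $\Delta\le1/C$,*
$$\sup_{P\in\mathcal P}\Pr\big[\,|\widehat\tau-\tau|\ge(1+\varepsilon)\Delta\,\big]\le\exp\{CK-(\gamma-6\varepsilon)\,n\Delta^2\}.$$

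### 5.3 A projection estimator

Let $H$ be the orthogonal projection onto the span of the vectors $\{h_k(X_i)-h_0(X_i)\}_{i\le n}$, $k=1,\dots,K$. Using vector notation, with division taken coordinatewise, define
$$\widetilde\tau=\frac{W^\top(I_n-H)(Y-h_0)}{Q},\qquad Q=W^\top(I_n-H)(1/W),$$
with $\widetilde\tau=0$ if $Q=0$. This estimator needs no tuning. When $e=1/2$ and $Q\neq0$, it is the combination whose weights minimize the sample variance of $\psi_h$ over $\mathcal H$, with the $h_k$ treated as fixed. Equivalently, it is the least squares coefficient of $A-1/2$ in a regression of $Y-h_0$ on $A-1/2$ and the $h_k-h_0$. Its properties are as follows (see Supplementary Material A.5 for the proof).

**Theorem 4.** *Suppose conditions 1 and 2 hold.*

*(a) There is a constant $C$, depending only on $\underline e$, such that with probability at least $1-\delta$,*
$$|\widetilde\tau-\tau|\le\frac{\sigma}{\sqrt n}\cdot\frac{\sqrt K+C/\sqrt\delta}{1-K/n-C/\sqrt{n\delta}},$$
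*provided that the denominator is positive.*

*(b) If $e=1/2$, then $0\le Q\le n$, $\mathbb E[Q]\ge n-K$, and for every $q\in[2,\infty]$,*
$$\Big\|\frac Qn(\widetilde\tau-\tau)\Big\|_2\le\frac\sigma{\sqrt n}+5\Big(\frac Kn\Big)^{1-1/q}\|R\|_q .$$

*(c) Let $e$ be constant, $K\le n$, and $q\in[2,\infty]$. For every estimator $T$, the supremum of $\Pr[|T-\tau|\ge\sigma\{K/(2n)\}^{1-1/q}]$ over distributions with $\|R\|_q\le\sigma$ is at least $1/4$.*

Parts (b) and (c) give a threshold under 1:1 allocation when $\|R\|_q/\sigma$ is bounded for some $q>2$. If
$$K=o\big(n^{(q-2)/(2q-2)}\big),$$
then estimating the weights has no first-order cost, uniformly. If $K$ is of larger order than this power of $n$, no estimator is even uniformly root-$n$ consistent. The threshold is $n^{1/3}$ with four moments and $n^{1/2}$ for bounded $R$. Only the best combination needs to have these moments.

## 6 Discussion

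We determined the worst-case cost of not knowing how to combine randomization-aware estimators. In contrast to the estimation of a single mean, a variance bound does not suffice to attain the normal-theory sample size, even when the efficient estimator is known to be one of two. The loss is largest when few participants are randomized to control, the setting in which external controls are most attractive.

Randomization is also the reason the cost is finite. Consider two arbitrary variables with a common mean that equal $(1,-1)$ outside an event of probability much smaller than $1/n$. Either variable could be the constant one, with the other making up the difference on that event. No sample size then distinguishes a mean of $1$ from a mean of $-1$ uniformly. Identity (2) rules this out in a trial.

Our results have limitations. The lower bounds concern distributions in which a small subgroup carries the variance, and Theorem 4(b) describes when the cost disappears. The lower bounds in $K$ use outcomes whose variance far exceeds $\sigma^2$, so bounds on the outcomes themselves could reduce that part of the price. The tournament estimator requires the variance bound, and its search is exponential in $K$. We have not found the exact constant when the variance bound is unknown, or when $K$ and $\log(1/\delta)$ are comparable.

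# Supplementary Material

## A Proofs

### A.1 Proof of Proposition 1

Let $\bar Y_1$, $\bar Y_0$, and $\bar Y_{\rm ext}$ be the three group means. Let $\bar S$ be the trial mean of $2A-1$, and let $\widehat w$ be the fraction of all controls that are external. The trial-only estimator is $\bar Y_1-\bar Y_0$. The externally informed working model is the pooled control mean, $\bar Y_0+\widehat w(\bar Y_{\rm ext}-\bar Y_0)$. Substitution shows that the externally informed estimator is $\bar Y_1-\bar Y_0-G$, where $G=\widehat w\bar S(\bar Y_{\rm ext}-\bar Y_0)$. Hence
$$\widehat\tau_{\rm sw}=\bar Y_1-\bar Y_0-\frac{\widehat{\rm Cov}(\bar Y_1-\bar Y_0,G)}{\widehat{\rm Var}(G)}\,G.$$

Put $Z_n=\sqrt n(\bar Y_1-\bar Y_0-\tau)/2$, $U_n=\sqrt n\,\bar S$, and $V_n=\varrho\sqrt n(\bar Y_{\rm ext}-\bar Y_0)$. These converge jointly to $(Z,U,V)$, and their estimated covariance matrix is consistent. For smooth functions of sample moments, the sandwich covariance equals the delta-method covariance evaluated at those moments.

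Now $G$ is a deterministic multiple of $\widehat wU_nV_n$. The factor $\widehat w$ converges to a positive constant, and its estimated variance vanishes. The estimated variance of $U_nV_n$ is $U_n^2+V_n^2+o_p(1)$, and its estimated covariance with $Z_n$ is $\varrho U_n+o_p(1)$. The continuous mapping theorem gives the limit.

Finally, $v\mapsto\mathbb E[U^2v/(U^2+v^2)]$ is bounded, odd, and positive for $v>0$. Its mean under $N(\varrho\beta,1)$ therefore has the sign of $\beta$. $\square$

### A.2 Proof of Theorem 2

We use the following fact. If $M_+$ and $M_-$ are laws of the sample, or mixtures of such laws, under which $\tau=\Delta$ and $\tau=-\Delta$, then the worst-case error probability is at least $\frac12\int\min(dM_+,dM_-)$. This holds because $\{|T-\Delta|<\Delta\}$ and $\{|T+\Delta|<\Delta\}$ are disjoint.

**Parts (a) and (b).** After relabeling the arms, assume $e=\bar e$. For $\rho\in[0,1)$, set
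$$\kappa=\sqrt{1-\rho^2},\qquad\mu=y\,\frac{\underline e+\bar e\rho^2}{\underline e\,\kappa^2},\qquad B=\frac\Delta{\mu\kappa}.$$
We check below that $\mu\le1$ for the values of $\rho$ that we use.

A baseline subgroup has probability $\mu$. Outside it, $Y=h_0=h_1=0$. Inside it, $h_0=-\bar eB\kappa$, $h_1=\bar eB\kappa$, and treated outcomes are zero. Control outcomes in the subgroup take values in $\{-B,B\}$, with mean $\mp B\kappa$ under $P_\pm$. Any remaining $h_k$ equal $h_0$.

Then $\tau=\pm\Delta$. The efficient function $h^*=(1-e)g_1+eg_0$ equals $h_0$ under $P_+$ and $h_1$ under $P_-$. In both cases,
$$\mathbb E[\psi_{h^*}^2]=\mu B^2(\kappa^2+\rho^2/\underline e)=\Delta^2/y=\sigma^2+\Delta^2,$$
so $\mathrm{Var}[\psi_{h^*}]=\sigma^2$. The two laws differ only in the outcomes of the $J\sim\mathrm{Bin}(n,\mu\underline e)$ controls in the subgroup.

Taking $\rho=0$ gives $\mu=y$, and the event $J=0$ proves (b).

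For (a), take $\rho=\bar e^{-1/2}-1$. Then $\underline e+\bar e\rho^2=2(1-\sqrt{\bar e})$, and hence
$$\mu\underline e(1-\rho)=\gamma y,\qquad\mu=\frac{2\bar e\,y}{2\bar e+\sqrt{\bar e}-1}\le2y\le1.$$
Given $J=j$, consider the outcome sequences with exactly $\lfloor j/2\rfloor$ positive entries. There are at least $2^j/(j+1)$ of them. Under either law, each has probability at least $c_0(\rho/2)^j$, where $c_0=\{(1-\kappa)/(1+\kappa)\}^{1/2}$. The overlap is therefore at least
$$c_0\,\mathbb E\Big[\frac{\rho^J}{J+1}\Big]=c_0(1-\gamma y)^n\,\mathbb E\Big[\frac1{J'+1}\Big].$$
Here $J'$ is binomial with $n$ trials and success probability $\mu\underline e\rho/(1-\gamma y)\le\mu\underline e\le y$. Jensen's inequality proves (a).

**Part (c).** Let $h_0=0$, and let a subgroup have probability $\mu$. The vector $b=(h_1,\dots,h_K)$ is standard normal in the subgroup and zero elsewhere. Set $Y=\lambda^\top b\pm t/W$ in the subgroup and $Y=0$ elsewhere. For $h^*=\lambda^\top b$, the variable $\psi_{h^*}$ equals $\pm t$ in the subgroup and zero elsewhere. Thus
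$$\tau=\pm\mu t,\qquad\mathrm{Var}[\psi_{h^*}]=\mu(1-\mu)t^2,\qquad\|R\|_q\le t\mu^{1/q}\quad(q\ge2).\tag{3}$$

Mix over $\lambda\sim N(0,s^2I_K)$, and condition on covariates and treatments. If at most $K$ participants belong to the subgroup, their matrix $\mathbf B$ of predictions has full row rank almost surely. Their outcomes then have law $N(\pm t/W,s^2\mathbf B\mathbf B^\top)$, and the total variation distance between these two laws tends to zero as $s\to\infty$. By dominated convergence, the limiting overlap is at least $\Pr[\mathrm{Bin}(n,\mu)\le K]$. Taking $\mu=y$ and $t=\Delta/y$ proves (c). $\square$

### A.3 Proof of Lemma 1

**Part (a).** Write $z=u+v$ and $p=p(z)$. Then
$$(u^2+p)(v^2+p)=(p-uv)^2+pz^2.$$
If $z^2>2$, the last term equals one. If $z^2\le2$, then $uv\le z^2/4\le p$, so the right side is at least $(p-z^2/4)^2+pz^2=(p+z^2/4)^2=1$.

**Part (b).** We have $p(z)=1-z^2/4+\frac14(|z|-2/|z|)^2\,\mathbf 1(z^2>2)$. Therefore
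$$\mathbb E[p(D)]=1-\gamma-\tfrac14\mathrm{Var}[D]+\tfrac14\mathbb E\big[(|D|-2/|D|)^2\,\mathbf 1(D^2>2)\big].$$
If neither value of $D$ has square above 2, the claim follows. If both do, then $p(D)\le1/2\le1-\gamma$.

Otherwise, exactly one value $z$ has $z^2>2$. Write its probability as $1-w$, where $w\le\bar e$. Then $\mathrm{Var}[D]=(1-w)(z-2\sqrt\gamma)^2/w$. It suffices to show that $\sqrt w\,(|z|-2/|z|)\le|z-2\sqrt\gamma|$. By the inequality of arithmetic and geometric means,
$$\sqrt{\bar e}\Big(|z|-\frac2{|z|}\Big)=|z|-\Big\{(1-\sqrt{\bar e})|z|+\frac{2\sqrt{\bar e}}{|z|}\Big\}\le|z|-2\sqrt\gamma\le|z-2\sqrt\gamma|.\qquad\square$$

### A.4 Proof of Theorem 3

Constants $C_1,C_2,\dots$ depend only on $\varepsilon$ and $\underline e$, and $\Delta$ is small in terms of the same quantities. We may assume $K\le N=n\Delta^2$, since otherwise the bound is trivial. Write $\mathbf X=(X_1,\dots,X_n)$. The function $\Lambda$ is increasing in each $|r_i|$ and satisfies
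$$\Lambda(r)\le\Delta^2\|r\|^2,\qquad\Lambda(r+r')\le2\Lambda(r)+2\Lambda(r').\tag{4}$$
The second inequality follows from $1+(s+t)^2\le(1+s^2)^2(1+t^2)^2$.

**1. The rounded truth is a candidate.** The vector $d^*$ with entries $\omega_i(h^*-h_0)(X_i)$ lies in $\mathcal V$. Let $d^\circ$ be a nearest lattice point to $d^*$, let $\theta^\circ$ be a nearest grid point to $\tau$, and put $a^\circ=(d^\circ,\theta^\circ)$. Then $\xi=d^*-d^\circ$ is a function of $\mathbf X$, $\zeta=\tau-\theta^\circ$ is nonrandom, and
$$r_i(a^\circ)=\omega_i(R_i+\zeta)+W_i\xi_i,\qquad\|\xi\|\le\varepsilon\underline e\sqrt n,\qquad|\zeta|\le\varepsilon\Delta/2.$$

Since $\mathbb E[\exp\Lambda(R)]\le(1+\Delta^2)^n\le\exp(N)$, the event $E_1=\{\Lambda(R)\le2N\}$ fails with probability at most $\exp(-N)$. On $E_1$, (4) gives $\Lambda\{r(a^\circ)\}\le4N+8\varepsilon^2N\le5N$, so $a^\circ$ is a candidate. If it survives, then $|\widehat\tau-\tau|<(1+\varepsilon)\Delta$. It remains to bound the probability that it is eliminated.

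**2. All candidates lie in a set determined by the covariates.** Let $E_2$ be the event that, for every $d\in\mathcal V$, at least $n\underline e/2$ indices satisfy $W_id_i\ge0$.

Positivity sets of a space of dimension at most $K$ have Vapnik–Chervonenkis dimension at most $K$. By Sauer's lemma, there are at most $(3n/K)^K$ sets $\{i:d_i>0\}$. For each set, given $\mathbf X$, the events $\{A_i=\mathbf 1(d_i>0)\}$ are independent, have probability at least $\underline e$, and imply $W_id_i\ge0$. Chernoff's bound gives
$$\Pr[E_2^c]\le(3n/K)^K\exp(-n\underline e/8)\le\exp(-N),$$
where the last step uses $K\le n\Delta^2$ and small $\Delta$.

On $E_1\cap E_2$, let $b=(d^\circ+d,\theta^\circ+2x)$ be a candidate. The vector $r(a^\circ)-r(b)$ has entries $2x\omega_i+W_id_i$, and by (4) its $\Lambda$-value is at most $20N$. Apply $E_2$ to $\mathrm{sign}(x)\,d$ and discard the at most $\varepsilon N\le n\underline e/4$ indices outside $I$. At least $n\underline e/4$ entries have absolute value at least $2|x|$, so
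$$\log(1+4\Delta^2x^2)\le80\Delta^2/\underline e .$$
Hence $|x|\le C_1$. Using $|W_i|\ge1$ and (4) again, $\Lambda(d)\le40N+8C_1^2N=C_2N$. Thus $d$ belongs to
$$\mathcal D=\{d\in\mathcal L:\Lambda(d)\le C_2N\},$$
which depends only on $\mathbf X$.

**3. This set is small.** We use the geometric Brascamp–Lieb inequality (Ball, 1989). It states that if unit vectors $v_i\in\mathbb R^k$ and numbers $\ell_i>0$ satisfy $\sum_i\ell_iv_iv_i^\top=I_k$, then for every integrable $f\ge0$,
$$\int_{\mathbb R^k}\prod_if(v_i^\top z)^{\ell_i}\,dz\le\Big(\int_{\mathbb R}f\Big)^k .$$

Let $k=\dim\mathcal V$; if $k=0$, then $|\mathcal D|=1$. Otherwise, let the columns of $\mathbf U$ be the chosen orthonormal basis of $\mathcal V$. Write the nonzero rows of $\mathbf U$ as $\sqrt{\ell_i}\,v_i^\top$. The $\ell_i$ are leverages, so $\ell_i\le\eta$, and $\sum_i\ell_iv_iv_i^\top=I_k$. Bernoulli's inequality gives $(1+\ell_is)^{-\eta}\le(1+\eta s)^{-\ell_i}$ for $s\ge0$. Taking $f(t)=(1+\eta\Delta^2t^2)^{-1}$, we obtain
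$$\int_{\mathbb R^k}\exp\{-\eta\Lambda(\mathbf Uz)\}\,dz\le\Big(\frac\pi{\Delta\sqrt\eta}\Big)^k .$$

The lattice cells centered at points of $\mathcal D$ are disjoint and have volume $(\varepsilon\underline e\sqrt{n/K})^k$. By (4), $\Lambda\le(2C_2+2)N$ on each of them. Since $\eta N=K/\varepsilon$,
$$|\mathcal D|\le\exp\{(2C_2+2)K/\varepsilon\}\Big(\frac\pi{\underline e\sqrt\varepsilon}\Big)^k\le\exp(C_3K).\tag{5}$$

**4. Each comparison rarely eliminates the truth.** Fix $x$ with $|x|\ge\Delta$, and put $y_x=x^2/(1+x^2)$ and $R'=R+\zeta$. Condition on $\mathbf X$, fix $d\in\mathcal D$, and let $b=(d^\circ+d,\theta^\circ+2x)$. The factors of $F(a^\circ,b)$ are conditionally independent. For $i\in I$,
$$u_i(a^\circ,b)+u_i(b,a^\circ)=2\sqrt\gamma+\frac{\sqrt\gamma\,x}{1+x^2}W_id_i .$$
By Lemma 1(b), the $p$-term in the $i$th factor has conditional mean at most $1-\gamma$.

For the other term, use $\mathbb E[W_i\mid\mathbf X]=0$ and $2R_i'W_i\xi_i\le\varepsilon R_i'^2+W_i^2\xi_i^2/\varepsilon$. These give
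$$\mathbb E[\{1+xr_i(a^\circ)\}^2\mid\mathbf X]\le\mathbb E[(1+xR_i')^2+\varepsilon x^2R_i'^2\mid X_i]+\frac{2x^2\xi_i^2}{\varepsilon\underline e^2}.$$
Define
$$m_x(X)=1-\gamma+\frac\gamma{(1+x^2)^2}\,\mathbb E[(1+xR')^2+\varepsilon x^2R'^2\mid X]\ \ge\ \frac12 .$$
The conditional mean of the $i$th factor is then at most $m_x(X_i)\exp\{4\gamma y_x\xi_i^2/(\varepsilon\underline e^2)\}$. At most $\varepsilon N$ indices lie outside $I$, and $m_x\ge1/2$, so
$$\mathbb E[F(a^\circ,b)\mid\mathbf X]\le2^{\varepsilon N}\exp(4\varepsilon\gamma ny_x)\prod_{i=1}^nm_x(X_i).\tag{6}$$
The right side does not depend on $d$.

Next, $|2x\zeta|\le\varepsilon x^2$ and $\mathbb E[R'^2]\le1+\varepsilon$. Therefore
$$\mathbb E[m_x(X)]\le1-\gamma+\gamma\,\frac{1+x^2+4\varepsilon x^2}{(1+x^2)^2}\le1-(1-4\varepsilon)\gamma y_x .$$
Apply Markov's inequality conditionally using (6), sum over $d$ using (5), and then average over $\mathbf X$. The probability that $F(a^\circ,b)\ge1$ for some $d\in\mathcal D$ is at most
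$$\exp\{C_3K+\varepsilon N-(1-8\varepsilon)\gamma ny_x\}.\tag{7}$$

**5. Summation.** We sum (7) over $x\in(\varepsilon\Delta/2)\mathbb Z$ with $\Delta\le|x|\le C_1$. In this range, $y_x-y_\Delta\ge\Delta(|x|-\Delta)/(1+C_1^2)$. Since $N\ge1$, a geometric series bounds the sum by $C_4$ times the value of (7) at $x=\Delta$. Finally, $ny_\Delta\ge(1-\Delta^2)N$ and $\gamma\le1/2$. For $\Delta^2\le\varepsilon$, the total failure probability is thus at most
$$2\exp(-N)+C_4\exp\{C_3K-(\gamma-6\varepsilon)N\}.$$
Because $K\ge1$, this proves the theorem. $\square$

### A.5 Proof of Theorem 4

We have $Y-h_0=(h^*-h_0)+(\tau+R)/W$, and $I_n-H$ annihilates $h^*-h_0$. When $Q\ne0$, it follows that
$$Q(\widetilde\tau-\tau)=W^\top(I_n-H)(R/W).\tag{8}$$

Let $\xi_j$ be any square-integrable function of the $j$th observation. Put $m_j=\mathbb E[\xi_j\mid X_j]$ and $\widetilde\xi_j=\xi_j-m_j$. Given $\mathbf X$, the terms of $\sum_{i\ne j}H_{ij}W_i\widetilde\xi_j$ belonging to different unordered pairs are orthogonal. Since $\sum_iH_{ij}^2=H_{jj}$,
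$$\mathbb E\Big[\Big(\sum_{i\ne j}H_{ij}W_i\widetilde\xi_j\Big)^2\Big]\le2\underline e^{-2}\,\mathbb E\Big[\sum_jH_{jj}\widetilde\xi_j^2\Big].\tag{9}$$
This sum is also orthogonal to $\sum_{i\ne j}H_{ij}W_im_j$, and $H-\mathrm{diag}(H)$ has operator norm at most one. Hence
$$\mathbb E\Big[\Big(\sum_{i\ne j}H_{ij}W_i\xi_j\Big)^2\Big]\le2\underline e^{-2}\sum_j\mathbb E[\xi_j^2].\tag{10}$$

**Part (a).** The right side of (8) equals
$$\sum_iR_i-\sum_iH_{ii}R_i-\sum_{i\ne j}H_{ij}W_iR_j/W_j .$$
The first sum has second moment at most $n\sigma^2$. By (10), the third has second moment at most $2n\sigma^2/\underline e^2$.

For the second sum, take $s=\frac12\sigma\sqrt{n/K}$. Since $0\le H_{ii}\le1$ and $\sum_iH_{ii}\le K$,
$$\Big|\sum_iH_{ii}R_i\Big|\le Ks+\sum_i(|R_i|-s)_+ .$$
The right side has variance at most $n\sigma^2$. Because $(|R|-s)_+\le R^2/(4s)$, its mean is at most $\sigma\sqrt{nK}$.

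Finally, $Q=n-\mathrm{rank}(H)-\sum_{i\ne j}H_{ij}W_i/W_j$, and (10) bounds the second moment of the last sum by $2n/\underline e^2$. Four applications of Chebyshev's inequality prove (a).

**Part (b).** Now $W_i=\pm2$, so $Q=W^\top(I_n-H)W/4$. This gives the claims about $Q$ and shows that (8) also holds when $Q=0$. Take $\xi=R/W$ and $t_i=W_i\widetilde\xi_i=R_i-W_im_i$. Then (8) equals
$$\Big\{W^\top(I_n-H)m+\sum_it_i\Big\}-\sum_iH_{ii}t_i-\sum_{i\ne j}H_{ij}W_i\widetilde\xi_j .$$

The $t_i$ are independent with mean zero. Because $W_i^2$ is constant, $\mathbb E[W_it_j\mid\mathbf X]=0$ for all $i$ and $j$. The term in braces therefore has second moment at most $4n\mathbb E[m_1^2]+n\mathbb E[t_1^2]=n\mathbb E[R^2]\le n\sigma^2$.

By Hölder's inequality, the second term has $L^2$ norm at most $K^{1-1/q}n^{1/q}\|t_1\|_q$. By (9) and Hölder's inequality, the third has second moment at most
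$$2\,\mathbb E\Big[\sum_jH_{jj}t_j^2\Big]\le2K^{1-2/q}n^{2/q}\|t_1\|_q^2 .$$
Since $|W_im_i|\le\mathbb E[|R_i|\mid X_i]$, we have $\|t_1\|_q\le2\|R\|_q$. The triangle inequality and $2(1+\sqrt2)<5$ prove (b).

**Part (c).** Use the construction leading to (3), with $\mu=K/(2n)$ and $t=\sigma\mu^{-1/q}$. Then $\|R\|_q\le\sigma$ and $|\tau|=\sigma\mu^{1-1/q}$. Markov's inequality gives $\Pr[\mathrm{Bin}(n,\mu)\le K]\ge1/2$, so the worst-case error probability is at least $1/4$. $\square$

### A.6 Proof of Theorem 1

Write $L=\log(1/\delta)$. Apply Theorem 3 with $\varepsilon<\min(\gamma/6,1/16)$ and precision $\Delta/(1+\varepsilon)$. For sufficiently small $\Delta/\sigma$, a sample size $n$ suffices whenever
$$\frac{n\Delta^2}{\sigma^2}\ge\frac{(1+\varepsilon)^2(L+CK)}{\gamma-6\varepsilon}.$$
Fixing $\varepsilon$ gives the upper bound in (a). Taking the limit in (b) and then letting $\varepsilon\to0$ gives $N^*\le\{1+o(1)\}L/\gamma$. For (c), take $n=\lceil(1+\varepsilon)K\sigma^2/\Delta^2\rceil$. Then $K/n\to0$, and the bound in Theorem 4(a) is eventually smaller than $\Delta$.

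For the lower bounds, let $n=n^*$, so that $ny\le N^*$. If $\delta\le1/5$, Theorem 2(c) and Markov's inequality force $ny>K/2$. Theorem 2(b) forces $ny\ge\log\{1/(2\delta)\}$, because $1-\underline e\,y\ge\exp(-y)$. Together these prove (a).

As $\Delta/\sigma\to0$, Theorem 2(a) gives
$$L\le\{1+o(1)\}\gamma N^*+\log(1+N^*)+\log C .$$
Since $L\to\infty$ in (b), we obtain $N^*\ge\{1-o(1)\}L/\gamma=\{1-o(1)\}\,2c(\bar e)L$.

Finally, if $N^*\le(1-\varepsilon)K$ along a sequence with $K\to\infty$, the bound in Theorem 2(c) tends to $1/2$. This contradicts $\delta<1/2$ and proves (c). $\square$
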